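# Fast Cross-Validation for Kernel-Based Algorithms: An Unconditional Factorial Rate and a Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu et al. approximate the $t$-fold cross-validation error (CVE) of a kernel-based algorithm by an order-$r$ Taylor expansion in Bouligand influence functions (BIFs). They bound the discrepancy by $O(1/(r!\,(t-1)^r))$, assuming that the BIFs of all orders share one bound. We first show that, for the losses they consider, this assumption forces every higher order BIF to vanish, and that their rate fails without it. We then replace the Taylor polynomial by a minimizer over a subspace of influence directions shared by all folds. The new criterion needs one training on the full data and fewer than $t(r+2)$ products with the kernel matrix. Its discrepancy is $O((c/(tr))^r)$, with an explicit $c$, for every sample, every regularization parameter and every convex loss with a Lipschitz derivative. For every continuous kernel on a compact set, this bound improves to one that decays strictly faster than the earlier rate. Finally, we prove a lower bound of the same form for all randomized procedures that use $(t-1)r$ products.

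**Index Terms**—Cross-validation, approximation, Bouligand influence function, subspace methods, lower bounds, kernel methods

## 1 Introduction

The hyper-parameters of kernel ridge regression (KRR), least squares SVM (LSSVM), SVM and support vector regression (SVR) are usually chosen by $t$-fold cross-validation (CV). A direct evaluation trains the learner $t$ times. It is therefore useful to know how accurately the CVE can be recovered from one training and a limited amount of further work.

Liu et al. [1] expand the learned function in the weight of the omitted fold. Their main theorem bounds the error of the order-$r$ expansion by

$$\frac{CQ}{(r+1)!\,(t-1)^r(t-2)},\tag{1}$$

where $C$ is the Lipschitz constant of the validation loss and $Q$ bounds the BIFs of all orders. However, the $s$th BIF itself contains a factor $s!$, so no such $Q$ exists outside degenerate cases. In addition, a Taylor series cannot detect that a sample point has crossed the margin.

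In this paper, we obtain a factorial rate with no assumption on the BIFs and no second derivative of the loss. The Taylor criterion does not have this rate (Proposition 1), so a different criterion is needed. We measure its order by the number of *kernel products* $\mathbf c\mapsto\mathbf K\mathbf c$, where $\mathbf K$ is the kernel matrix. The order-$r$ criterion of [1] uses about $tr$ matrix-vector products of this size, together with a matrix inverse. Ours uses fewer than $t(r+2)$ products and no $n\times n$ inverse.

### 1.1 Related Work

We discuss approximate CV first, and then the work on subspace methods that is closest to ours.

#### 1.1.1 Approximate CV of Kernel-Based Algorithms

For the square loss, the CVE has an exact formula once an $n\times n$ matrix has been inverted [5]. For large-margin classifiers, one matrix factorization can be reused across folds [6]. Expansions in influence functions were used for leave-one-out CV in [4], and expansions in the BIF [3] were used for $t$-fold CV in [1], [2].

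Giordano et al. [7] give finite-sample bounds for expansions of any order. They require derivatives of correspondingly high order and a small perturbation, and their constants depend on the order. Wilson et al. [8] obtain an error $O(t^{-p})$ when the $p$th derivative of the objective is Lipschitz. These higher order guarantees do not cover the squared hinge or Huber losses, whose second derivatives jump. Leave-one-out formulas for nonsmooth losses are derived in [9].

#### 1.1.2 Subspace Methods and Lower Bounds

Conjugate gradients converge superlinearly for compact perturbations of the identity [10]. Reusing a subspace across linear systems is also an established technique [11], [12]. Minimization over the span of past gradients is studied in [13], [14]. Our procedure combines these two ideas, and our contribution is its analysis for losses that need not be quadratic. The proof borrows a volume argument from the theory of greedy reduced bases [16], and uses a potential of the kind found in [15].

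The closest rate we know for general smooth losses is that of Lacotte et al. [17, Theorem 2]. With a sketch of size $2tr$ and $r$ iterations per fold, their result gives $(c/(tr))^{r/2}$ with high probability, provided the regularization is strong enough. We obtain the square of this rate, deterministically and with no condition on the regularization. The methods of [18] exploit eigenvalue decay for quadratics, and for general objectives with a Lipschitz Hessian.

Lower bounds for randomized matrix-vector algorithms appear in [19], [20], [21]. As in [19], we use the fact that the unexplored part of an invariant random matrix remains random. Those bounds do not apply directly here, because the target is a single number and one product may serve several folds.

### 1.2 Contributions

1) We determine when the hypothesis behind (1) holds for piecewise quadratic losses, and show that the Taylor criterion has no unconditional factorial rate (Proposition 1).
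2) We prove such a rate for a new criterion and all smooth convex losses (Theorem 1). The rate improves with the eigenvalue decay of the kernel (Corollary 1).
3) We prove a lower bound of the same form for all procedures based on kernel products (Theorem 2).
4) We derive a polynomial rate for the unsmoothed L1-SVM and $\epsilon$-SVR (Corollary 2).

### 1.3 Outlines

Section 2 fixes notation. Section 3 examines the BIF expansion and states the main theorem. Section 4 gives the lower bound, and Section 5 treats computation and the individual learning machines. Section 6 concludes. All proofs are in the appendices.

## 2 Preliminaries and Notations

Let $\mathcal S=\{z_j=(\mathbf x_j,y_j)\}_{j=1}^n$ be split into $t\ge2$ folds $\mathcal S_1,\dots,\mathcal S_t$ of size $l=n/t$. The sample and the split are arbitrary. Let $\kappa$ be a kernel with reproducing kernel Hilbert space $\mathcal H$, feature map $\Phi$ and kernel matrix $\mathbf K$. Let $\kappa_0>0$ satisfy $\kappa(\mathbf x_j,\mathbf x_j)\le\kappa_0^2$ for all $j$.

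A loss $\ell$ is *$\beta$-smooth* if it is convex and differentiable in its second argument, with a $\beta$-Lipschitz derivative $\ell'$. For $\lambda>0$ and a distribution $\mathbb P$, put

$$f_{\kappa,\mathbb P}=\arg\min_{f\in\mathcal H}\ \mathbb E_{\mathbb P}[\ell(y,f(\mathbf x))]+\lambda\|f\|^2 .$$

We write $\mathbb P_{\mathcal S}$ and $\mathbb P_{\mathcal S_i}$ for the empirical distributions, and $f_{\mathcal S}=f_{\kappa,\mathbb P_{\mathcal S}}$. Let $f_{\setminus i}$ be the minimizer of

$$R_i(f)=\frac1{n-l}\sum_{z_j\notin\mathcal S_i}\ell(y_j,f(\mathbf x_j))+\lambda\|f\|^2 .$$

For a validation loss $V$, the $t$-fold CVE is

$$t\text{-CV}=\frac1n\sum_{i=1}^t\sum_{z_j\in\mathcal S_i}V(y_j,f_{\setminus i}(\mathbf x_j)).$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\mathbf K/(n-l)$, continued by zeros. Define

$$\bar\sigma_M=\Big(\prod_{j=1}^M\sigma_{\lceil j/2\rceil}\Big)^{1/M}.$$

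By the inequality of arithmetic and geometric means,

$$\bar\sigma_{tr}\le\frac2{tr}\sum_j\sigma_j\le\frac{2\kappa_0^2}{(t-1)r}.\tag{2}$$

Finally, let $G\ge\max_j|\ell'(y_j,f_{\mathcal S}(\mathbf x_j))|$, and put

$$Q_0=\frac{G\kappa_0^2}{\lambda}\sqrt{2+\frac{\beta\kappa_0^2}{\lambda}}.$$

This constant is finite and is known after training.

## 3 Approximation of Cross-Validation

We first identify the limits of the Taylor expansion. We then define the new criterion and bound its discrepancy.

### 3.1 Bouligand Influence Function

Fix a fold $i$ and put $\mathbb P_\epsilon=(1-\epsilon)\mathbb P_{\mathcal S}+\epsilon\mathbb P_{\mathcal S_i}$. The function $\mathrm{BIF}_s$ is the $s$th derivative of $f_{\kappa,\mathbb P_\epsilon}$ at $\epsilon=0$. The value $\epsilon=-1/(t-1)$ removes the fold. Accordingly, the criterion $\mathrm{BIF}_t^r$ of [1] replaces $f_{\setminus i}$ in the CVE by

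$$f_{\mathcal S}+\sum_{s=1}^r\frac{\mathrm{BIF}_s}{s!\,(1-t)^s}.$$

**Proposition 1.**

*(a) Suppose that each $\ell(y_j,\cdot)$ is a polynomial of degree at most two near $f_{\mathcal S}(\mathbf x_j)$. Then $\sup_{s,j}|\mathrm{BIF}_s(\mathbf x_j)|<\infty$ if and only if $\mathrm{BIF}_s=0$ for all $s\ge2$.*

*(b) Let $\ell$ be the square loss and $V(y,u)=|y-u|$. For all $t$ and $\lambda$, there is a sample with $\kappa_0=1$ on which, for every $r$,*

$$|t\text{-CV}-\mathrm{BIF}_t^r|=t^{-1}(1+\lambda t)^{-(r+1)}.$$

*(c) For the Huber version of the hinge loss and the same $V$, there is an instance with uniformly bounded BIFs on which $|t\text{-CV}-\mathrm{BIF}_t^r|\ge8$ for all $r\ge1$.*

Appendix A contains the proof. Part (c) shows that (1) also depends on the Taylor series summing to $f_{\setminus i}$, which bounded BIFs do not guarantee.

### 3.2 Approximation of Cross-Validation Error with Pooled Influence Directions

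When the full-data objective has a Hessian $L$ at $f_{\mathcal S}$, differentiating its optimality condition gives

$$\nabla R_i(f_{\mathcal S})=\frac{L(\mathrm{BIF}_1)}{t-1}.$$

So the gradient of $R_i$ is, up to scale, the first BIF before $L^{-1}$ is applied. This direction exists for every smooth loss and at every function $f$. We re-evaluate it as the approximation improves, and keep all directions for use by later folds.

**Definition 1.** *Fix a tolerance $\delta\ge0$, and start with $\mathcal U_0=\operatorname{span}\{f_{\mathcal S}\}$ and $k=0$. For $i=1,\dots,t$ in turn, repeat the step*

$$k\leftarrow k+1,\qquad f_k=\arg\min_{f\in\mathcal U_{k-1}}R_i(f),\qquad g_k=\nabla R_i(f_k),\qquad\mathcal U_k=\mathcal U_{k-1}+\operatorname{span}\{g_k\}$$

*until $\kappa_0\|g_k\|\le2\lambda\delta$, and then put $\hat f_i=f_k$. The pooled influence criterion is*

$$\mathrm{PIF}_t(\delta)=\frac1n\sum_{i=1}^t\sum_{z_j\in\mathcal S_i}V(y_j,\hat f_i(\mathbf x_j)).$$

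Each step uses one kernel product (Section 5.1). To state the rate, define the nondecreasing function

$$\rho(\xi)=\min\Big\{\xi,\ \big(1+(2\xi)^{-1/2}\big)^{-1/2}\Big\},\qquad\rho(0)=0,$$

which is always less than one.

**Theorem 1.** *Let $\ell$ be $\beta$-smooth, and let $V$ be $C$-Lipschitz in its second argument. Take an integer $r\ge1$ and any $\xi\ge\beta\bar\sigma_{tr}/(4\lambda)$, and put $\delta_r=Q_0\,\rho(\xi)^r/t$. For every $\delta\ge\delta_r$, the procedure stops after fewer than $t(r+2)$ steps, and $|t\text{-CV}-\mathrm{PIF}_t(\delta)|\le C\delta$. In particular, $\mathrm{PIF}_t^r:=\mathrm{PIF}_t(\delta_r)$ satisfies*

$$|t\text{-CV}-\mathrm{PIF}_t^r|\le\frac{CQ_0}{t}\,\rho(\xi)^r.\tag{3}$$

*The choice $\xi=\beta\kappa_0^2/(2\lambda(t-1)r)$ is always admissible, and it gives*

$$|t\text{-CV}-\mathrm{PIF}_t^r|\le\frac{CQ_0}{t}\left(\frac{\beta\kappa_0^2}{2\lambda(t-1)r}\right)^{r}.\tag{4}$$

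Appendix B contains the proof. Its idea is that a step can make little progress only by adding a direction on which the kernel is large. The spectrum of $\mathbf K$ limits the supply of such directions, and this limit applies to all folds together.

Since $r^r\ge r!$, the bound (4) has the factorial form of (1), with an extra factor $(\beta\kappa_0^2/(2\lambda))^r$. Section 4 shows that a factor of this kind is unavoidable over all bounded kernels. For a fixed continuous kernel it can be removed.

**Corollary 1.** *In Theorem 1, $\xi$ can be chosen so that the following bounds hold. The choice does not depend on the sample or its size.*

*(a) Let $\kappa$ be continuous on a compact input space. For every $\eta>0$ and all sufficiently large $r$,*

$$|t\text{-CV}-\mathrm{PIF}_t^r|\le\frac{CQ_0\,\eta^r}{r!\,t^{r+1}}.$$

*(b) If $\sigma_j\le aj^{-b}$ for all $j$, where $b\ge1$, then*

$$|t\text{-CV}-\mathrm{PIF}_t^r|\le\frac{CQ_0}t\Big(\frac{a\beta}{4\lambda}\Big)^r\Big(\frac{2e}{tr}\Big)^{br}.$$

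*(c) For a Gaussian kernel on a bounded subset of $\mathbb R^d$, there is a constant $a$, depending only on the kernel and the set, such that*

$$|t\text{-CV}-\mathrm{PIF}_t^r|\le\frac{CQ_0}t\Big(\frac{a\beta}{\lambda}\Big)^r\exp\Big(-\frac{r\,(tr)^{1/d}}4\Big).$$

Appendix C contains the proof.

**Remark 1.** The proof of Theorem 1 allows $\mathcal U_0$ to be any finite-dimensional subspace containing $f_{\mathcal S}$. Suppose that the hypotheses behind (1) hold in the setting of Proposition 1(a). Then $f_{\setminus i}=f_{\mathcal S}-\mathrm{BIF}_1/(t-1)$. Placing the $t$ first order BIFs in $\mathcal U_0$ then makes our criterion exact.

**Remark 2.** The second term in $\rho$ is the relevant one for small $\lambda$. Use $\log(1+u)\ge\frac12\min\{1,u\}$ and the value of $\xi$ that gives (4). For $p\ge1$, the tolerance $Q_0e^{-p}/t$ is then reached within

$$O\big(tp+(tp)^{2/3}(\beta\kappa_0^2/\lambda)^{1/3}\big)$$

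products. The part of this cost that depends on $\beta\kappa_0^2/\lambda$ grows only as $t^{2/3}$.

## 4 Lower Bound for Approximate Cross-Validation

A *procedure with $N$ products* receives the labels, the folds, $\ell$, $V$, $\lambda$ and the fitted values $f_{\mathcal S}(\mathbf x_j)$. These also determine the coefficients $-\ell'(y_j,f_{\mathcal S}(\mathbf x_j))/(2\lambda n)$ of $f_{\mathcal S}$. The procedure requests at most $N$ kernel products and returns a number $\widehat{\mathrm{CV}}$. It may be adaptive and randomized, and its other computations are unrestricted.

**Theorem 2.** *Let $t\ge2$, $r\ge1$ and $\lambda,\sigma>0$. Put*

$$z=\frac\sigma{2\lambda},\qquad\chi=\frac{\sqrt{1+z}-1}{\sqrt{1+z}+1},\qquad\vartheta=\max\{\chi,e^{-1}\}^{1/2}.$$

*Let $\ell$ be the square loss and $V(y,u)=-u\operatorname{sign}(y)$. There are fixed folds, fixed labels in $[-1,1]$ and a random kernel matrix with*

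$$\operatorname{rank}\mathbf K\le40tr,\qquad\sigma_1\le\sigma,\qquad\max_j\mathbf K_{jj}\le20tr\sigma,$$

*such that every procedure with $(t-1)r$ products satisfies*

$$\mathbb E\,|t\text{-CV}-\widehat{\mathrm{CV}}|\ge\frac{\chi(1-\chi)}{200\,t^2\sqrt r}\,(\chi\vartheta)^r.\tag{5}$$

*For a suitable 2-smooth loss, the same holds with 400 in place of 200, even if the procedure may apply $L^{-1}$ and obtain BIFs of all orders at no cost.*

Appendix D contains the proof. To compare with Theorem 1, take $\sigma=\kappa_0^2/(20tr)$, so that $z=\kappa_0^2/(40\lambda tr)$.

- If $z\le1$, then $\chi\vartheta\ge z/10$. The base of the power in (5) is at least $\kappa_0^2/(400\lambda tr)$, while the base in (4) is $\kappa_0^2/(\lambda(t-1)r)$.
- If $z\ge1$, then $\log(1/\chi)=2\operatorname{arsinh}(z^{-1/2})$ gives $(\chi\vartheta)^r\ge e^{-3r/\sqrt z}$. Both bounds then decay as $\exp(-\Theta(r\sqrt{\lambda tr}/\kappa_0))$.

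Taking $\sigma=a(40tr)^{-b}$ gives the same comparison for Corollary 1(b). The remaining gaps are the constants just displayed, the polynomial prefactors, and the difference between the budgets $(t-1)r$ and $t(r+2)$.

**Remark 3.** Theorem 2 concerns worst-case samples and counts kernel products. It is not a bound on arithmetic cost. Methods that read $\mathbf K$ one row at a time, such as [22], lie outside this model and can be faster when $\lambda n$ is large.

## 5 Calculation of the Criterion for Kernel-Based Algorithms

We describe one step in matrix form, and then apply Theorem 1 to the five learning machines of [1].

### 5.1 PIF Criterion

Store each function $\sum_jc_j\Phi(\mathbf x_j)$ through its coefficients $\mathbf c$ and its values $\mathbf K\mathbf c$. Since $g_k\perp\mathcal U_{k-1}$, normalizing the nonzero functions among $f_{\mathcal S},g_1,\dots,g_{k-1}$ gives an orthonormal basis of $\mathcal U_{k-1}$. Let $\mathbf E$ be the matrix of its values on the sample. The coordinates of $f_k$ solve

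$$\min_{\mathbf a}\ \frac1{n-l}\sum_{z_j\notin\mathcal S_i}\ell(y_j,[\mathbf E\mathbf a]_j)+\lambda\|\mathbf a\|_2^2.\tag{6}$$

The coefficients of $g_k$ are read off from

$$g_k=2\lambda f_k+\frac1{n-l}\sum_{z_j\notin\mathcal S_i}\ell'(y_j,f_k(\mathbf x_j))\Phi(\mathbf x_j).$$

One kernel product then gives its values and its norm. The products cost $O(trn^2)$ operations in total, as does the BIF recursion.

Problem (6) has fewer than $t(r+2)$ variables and does not involve $\mathbf K$. Its gradient costs $O(trn)$ operations, so the method is intended for $tr\ll n$. We take (6), like the initial training, to be solved exactly. For all losses below, it is a convex quadratic program.

### 5.2 LSSVM, KRR and L2-SVM

The losses $(y-u)^2$ and $\max(0,1-yu)^2$, the latter with $y=\pm1$, are 2-smooth. Hence

$$|t\text{-CV}-\mathrm{PIF}_t^r|\le\frac{CQ_0}t\Big(\frac{\kappa_0^2}{\lambda(t-1)r}\Big)^r.$$

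For L2-SVM, this holds however many support vectors change when a fold is removed.

### 5.3 L1-SVM and $\epsilon$-SVR

The Huber losses used in [1] are the averages

$$\ell_h(y,u)=\frac1{2h}\int_{-h}^h\ell(y,u+v)\,dv$$

of the hinge loss and, for $h\le\epsilon$, of the $\epsilon$-insensitive loss. Theorem 1 applies to them with $\beta=1/(2h)$ and $G=1$. Letting $h$ decrease with $r$ gives a bound for the original machines.

**Corollary 2.** *Let $\ell$ be convex and 1-Lipschitz in its second argument, and let $t$-CV be the CVE for $\ell$ itself. Let $V$ be $C$-Lipschitz and $r\ge2$. There is an explicit $h$ such that the criterion computed with $\ell_h$ satisfies*

$$|t\text{-CV}-\mathrm{PIF}_t^r|=O\Big(\frac{C\kappa_0^2\log r}{\lambda\,t^{1/2}r^{3/2}}\Big),$$

*with an absolute implied constant.*

Appendix E contains the proof.

## 6 Conclusion

The $t$-fold CVE can be approximated at a factorial rate for every smooth convex loss, with no assumption on influence functions. The rate comes from the spectrum of the kernel and from sharing directions among the folds. It is optimal in the sense described after Theorem 2. We do not know whether the rate in Corollary 2 is optimal. The results are theoretical, and we have not evaluated the criterion experimentally.

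## Appendix A: Proof of Proposition 1

*Proof.* (a) Work in the finite-dimensional space $\mathcal H_{\mathcal S}=\operatorname{span}\{\Phi(\mathbf x_j)\}$. Near $f_{\mathcal S}$, the objective for $\mathbb P_\epsilon$ is quadratic. Its Hessian is $L+\epsilon H$, where $H$ is self-adjoint and $L\succeq2\lambda I$. For small $\epsilon$, the optimality condition reads

$$(L+\epsilon H)(f_{\kappa,\mathbb P_\epsilon}-f_{\mathcal S})=\epsilon L(\mathrm{BIF}_1).$$

Hence $\mathrm{BIF}_s=s!\,(-L^{-1}H)^{s-1}\mathrm{BIF}_1$.

The operator $L^{-1}H$ is self-adjoint for the inner product $\langle L\cdot,\cdot\rangle$. If $\mathrm{BIF}_1$ lies in its null space, all higher BIFs vanish. Otherwise $\mathrm{BIF}_1$ has a nonzero component for some eigenvalue $\nu\ne0$, and $\|\mathrm{BIF}_s\|\ge c\,s!\,|\nu|^{s-1}\to\infty$ for some $c>0$. The claim follows because $\max_j|f(\mathbf x_j)|$ is a norm on $\mathcal H_{\mathcal S}$.

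(b) Take $n=t$ and the linear kernel on $\mathbb R$. Let $x_1=1$, let all other inputs be $0$, and let all labels be $1$. Only the first fold contributes to the discrepancy. For this fold, with $q=1/(1+\lambda t)$,

$$f_{\kappa,\mathbb P_\epsilon}(x_1)=1-\frac{1-q}{1+\epsilon(t-1)q}.$$

At $\epsilon=-1/(t-1)$ this equals $0$, while its Taylor polynomial of order $r$ equals $q^{r+1}$.

(c) Take $n=t=4$, $\kappa\equiv1$, labels $1,1,-1,-1$, $h=1/2$ and $\lambda=1/60$. Near $u=0$ the loss is $1-yu$. So $f_{\mathcal S}=0$, and $f_{\kappa,\mathbb P_\epsilon}=30\epsilon y_i$ for small $\epsilon$. All BIFs are bounded by $30$. Every Taylor polynomial of order $r\ge1$ predicts $-10y_i$, which gives $\mathrm{BIF}_t^r=11$.

On the other hand, $R_i$ is increasing for $u>3/2$ and decreasing for $u<-3/2$. Thus $|f_{\setminus i}|\le3/2$ and $t\text{-CV}\le5/2$. □

## Appendix B: Proof of Theorem 1

*Proof.* Put $\mu=2\lambda$, $\gamma=\beta/\mu$, $\Lambda=\mu+\beta\kappa_0^2$ and $\tilde\delta=\mu\delta/\kappa_0$. Each $R_i$ is $\mu$-strongly convex and has a $\Lambda$-Lipschitz gradient.

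When fold $i$ stops, $\|\hat f_i-f_{\setminus i}\|\le\tilde\delta/\mu$. The two functions therefore differ by at most $\delta$ at each sample point, and the discrepancy is at most $C\delta$. The last assertion of the theorem follows from (2). It remains to count the steps.

Call step $k$ *inner* if it is not the first step of its fold and $\|g_k\|>\tilde\delta$. Each fold has at most two other steps. So it suffices to show that there are fewer than $M=tr$ inner steps.

*Step 1: notation for an inner step.* Optimality on $\mathcal U_{k-1}$ gives $g_k\perp\mathcal U_{k-1}$ at every step. Put $e_k=g_k/\|g_k\|$ when $g_k\neq0$. Define $T:\mathbb R^n\to\mathcal H$ by

$$T\mathbf w=(n-l)^{-1/2}\sum_jw_j\Phi(\mathbf x_j),$$

so that $T^*T=\mathbf K/(n-l)$.

Let $k$ be an inner step of fold $i$, and put $\Delta=f_k-f_{k-1}\in\mathcal U_{k-1}$. Let $\mathbf w_k$ have entries

$$(n-l)^{-1/2}\big[\ell'(y_j,f_k(\mathbf x_j))-\ell'(y_j,f_{k-1}(\mathbf x_j))\big]$$

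outside $\mathcal S_i$, and zero entries on $\mathcal S_i$. Then

$$T\mathbf w_k=g_k-g_{k-1}-\mu\Delta.\tag{7}$$

In particular $\langle T\mathbf w_k,e_k\rangle=\|g_k\|>0$, so $\mathbf w_k\ne0$. Put $v_k=T\mathbf w_k/\|\mathbf w_k\|\in\mathcal U_k$, and

$$d_k=\langle v_k,e_k\rangle=\frac{\|g_k\|}{\|\mathbf w_k\|},\qquad d_k'=|\langle v_k,e_{k-1}\rangle|,\qquad D_k^2=d_k^2+d_k'^2=\operatorname{dist}(v_k,\mathcal U_{k-2})^2.$$

A $\beta$-smooth function $\varphi$ on $\mathbb R$ satisfies

$$\varphi(a)-\varphi(b)-\varphi'(b)(a-b)\ge\frac{(\varphi'(a)-\varphi'(b))^2}{2\beta}.$$

Apply this inequality and its symmetrized form to each loss term. Since $\langle g_k,\Delta\rangle=0$, we obtain

$$R_i(f_{k-1})-R_i(f_k)\ge\frac{\|\mathbf w_k\|^2}{2\beta},\qquad\langle\Delta,T\mathbf w_k\rangle\ge\frac{\|\mathbf w_k\|^2}\beta.\tag{8}$$

*Step 2: contraction of the gradient.* By (7), the projection of $T\mathbf w_k$ onto $\mathcal U_{k-1}$ is $-g_{k-1}-\mu\Delta$. Its inner product with $T\mathbf w_k$ is nonnegative. Together with (8), this gives

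$$\frac{\|\mathbf w_k\|^2}\gamma\le\mu\langle\Delta,T\mathbf w_k\rangle\le-\langle g_{k-1},T\mathbf w_k\rangle\le\|g_{k-1}\|\,\|\mathbf w_k\|\,d_k'.$$

Therefore

$$\|g_k\|=d_k\|\mathbf w_k\|\le\gamma d_kd_k'\|g_{k-1}\|\le\frac{\gamma D_k^2}2\|g_{k-1}\|.\tag{9}$$

*Step 3: contraction of a potential.* For a step $k$ of fold $i$, let

$$\Psi_k=R_i(f_k)-R_i(f_{\setminus i})+\frac\mu2\operatorname{dist}(f_{\setminus i},\mathcal U_k)^2.$$

Smoothness gives $\|g_k\|^2\le2\Lambda\Psi_k$. If $k$ is inner, put $c_k=|\langle f_{\setminus i},e_k\rangle|$. Strong convexity gives

$$\Psi_k\le R_i(f_k)-R_i(f_{\setminus i})+\frac\mu2\|f_k-f_{\setminus i}\|^2\le\langle g_k,f_k-f_{\setminus i}\rangle\le\|g_k\|c_k.$$

By (8),

$$\Psi_{k-1}-\Psi_k\ge\frac{\|\mathbf w_k\|^2}{2\beta}+\frac\mu2c_k^2\ge\frac{\|\mathbf w_k\|c_k}{\sqrt\gamma}=\frac{\|g_k\|c_k}{\sqrt\gamma\,d_k}\ge\frac{\Psi_k}{\sqrt\gamma\,D_k}.\tag{10}$$

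*Step 4: the first step of a fold.* The full-data gradient vanishes at $f_{\mathcal S}$. Hence $\nabla R_i(f_{\mathcal S})$ is $1/t$ times the difference between the averages of $\ell'(y_j,f_{\mathcal S}(\mathbf x_j))\Phi(\mathbf x_j)$ outside and inside $\mathcal S_i$. Its norm is at most $2G\kappa_0/t$.

Let $k_0$ be the first step of fold $i$. Since $f_{\mathcal S}\in\mathcal U_{k_0-1}$, strong convexity gives

$$\Psi_{k_0}\le2\big(R_i(f_{k_0})-R_i(f_{\setminus i})\big)\le2\big(R_i(f_{\mathcal S})-R_i(f_{\setminus i})\big)\le\frac{\|\nabla R_i(f_{\mathcal S})\|^2}\mu.$$

Thus

$$\|g_{k_0}\|^2\le2\Lambda\Psi_{k_0}\le A^2,\qquad A:=\frac{\mu Q_0}{\kappa_0t}.\tag{11}$$

*Step 5: a volume bound for all folds together.* Suppose that there are at least $M$ inner steps. Let $I=\{k_1<\dots<k_M\}$ consist of the first $M$ of them.

The images under $T$ of any $p$ unit vectors have Gram determinant at most $\|\wedge^pT\|^2=\sigma_1\cdots\sigma_p$. This determinant is the product of the squared distances from each image to the span of its predecessors.

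Apply this to the list $v_{k_1},v_{k_3},\dots$ and to the list $v_{k_2},v_{k_4},\dots$. In either list, the predecessors of $v_k$ lie in $\mathcal U_{k-2}$, so the corresponding distance is at least $D_k$. Hence

$$0<\prod_{k\in I}D_k^2\le\prod_{j\le\lceil M/2\rceil}\sigma_j\prod_{j\le\lfloor M/2\rfloor}\sigma_j=\bar\sigma_M^M.\tag{12}$$

The function $u\mapsto\log(1+e^{-u})$ is convex and decreasing. So Jensen's inequality and (12) give

$$\prod_{k\in I}\Big(1+\frac1{\sqrt\gamma D_k}\Big)\ge\big(1+(\gamma\bar\sigma_M)^{-1/2}\big)^M.\tag{13}$$

*Step 6: conclusion.* Let $I_i$ be the set of steps in $I$ that belong to fold $i$. If it is nonempty, it is a consecutive run starting at the second step of that fold, and its last gradient has norm greater than $\tilde\delta$. By (9), (10) and (11),

$$\tilde\delta<A\prod_{k\in I_i}\frac{\gamma D_k^2}2,\qquad\tilde\delta<A\prod_{k\in I_i}\Big(1+\frac1{\sqrt\gamma D_k}\Big)^{-1/2}.$$

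Some fold continued past its first step, so $\tilde\delta<A$ by (11). Both inequalities therefore hold also when $I_i$ is empty.

Multiply each inequality over the $t$ folds, apply (12) and (13), and take $t$th roots. This yields

$$\tilde\delta<A\,\rho(\gamma\bar\sigma_M/2)^r\le A\,\rho(\xi)^r.$$

That is, $\delta<\delta_r$, a contradiction. □

## Appendix C: Proof of Corollary 1

*Proof.* In each case we bound $\bar\sigma_M$ and use $\rho(\xi)\le\xi$. Suppose that $\kappa$ is the sum of a kernel of rank at most $m$ and a kernel with diagonal at most $\tau$. Then Weyl's inequality gives $\sum_{j>m}\sigma_j\le n\tau/(n-l)\le2\tau$.

(a) The image of $\Phi$ is compact. Projecting it onto the span of a finite net gives such a decomposition for every $\tau>0$. Let $B=\max_{\mathbf x}\kappa(\mathbf x,\mathbf x)$. For $M>2m$,

$$\bar\sigma_M^M\le(2B)^{2m}\Big(\frac{4\tau}{M-2m}\Big)^{M-2m}.$$

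Since $\tau$ is arbitrary, $M\bar\sigma_M\to0$ uniformly over samples. So $\xi=\eta/(tr)$ is admissible for all large $r$.

(b) We have $\bar\sigma_M\le a2^b(M!)^{-b/M}\le a(2e/M)^b$.

(c) Write $\kappa(\mathbf x,\mathbf x')=\phi(\mathbf x)\phi(\mathbf x')\exp(c\,\mathbf x^{\mathrm T}\mathbf x')$ with $0<\phi\le1$, and expand the exponential. The terms of degree less than $p$ form a kernel of rank at most $p^d$. The remainder is a kernel with diagonal at most $e^{-p}\exp(ec\|\mathbf x\|^2)$. Hence $\sigma_j\le a\exp(-j^{1/d})$ for a suitable $a$. Since $M^{-1}\sum_{j\le M}(j/2)^{1/d}\ge M^{1/d}/4$, we get $\bar\sigma_M\le a\exp(-M^{1/d}/4)$. □

## Appendix D: Proof of Theorem 2

We use two standard facts. First, let $F$ be a vector-valued function that is holomorphic near the closed unit disc. Then $\log\|F\|$ is subharmonic, so for $\zeta$ uniform on the unit circle,

$$\mathbb E_\zeta\log\|F(\zeta)\|\ge\log\|F(0)\|.\tag{14}$$

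Equality holds when $F$ is scalar and has no zero in the closed disc.

Second, let $u$ be uniform on the unit sphere of $\mathbb C^m$, and let $\mathbf T$ have singular values $\tau_1\ge\tau_2\ge\cdots$. For $1\le p\le m$,

$$\mathbb E\log\|\mathbf Tu\|\ge\frac1p\sum_{j\le p}\log\tau_j-\frac{m-p}{2p}.\tag{15}$$

Indeed, in singular coordinates $\|\mathbf Tu\|^2\ge\sum_{j\le p}\tau_j^2|u_j|^2$. Apply concavity of the logarithm with weights proportional to $|u_j|^2$, $j\le p$. The variable $\sum_{j\le p}|u_j|^2$ has law $\mathrm{Beta}(p,m-p)$, and its expected logarithm is $-\sum_{j=p}^{m-1}1/j\ge-(m-p)/p$.

*Proof of Theorem 2. Step 1: the instance.* Put $N=(t-1)r$ and $s=2(t-1)\le2N$. Let $l$ be the least power of two with $l\ge20N+2$, and put $D=l/2-1$. Then $10N\le D\le20N$ and $l\le40tr$.

Choose $2t$ distinct rows $\mathbf h_i,\mathbf h_i'\in\{\pm1\}^l$ of a Hadamard matrix. Every fold contains the same $l$ inputs. Fold $i$ has labels $\mathbf y_i=(2\mathbf h_i+\mathbf h_i')/3$, whose signs are $\mathbf h_i$.

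Let $\mathcal V\subset\mathbb R^l$ be the orthogonal complement of $\sum_i\mathbf h_i$ and $\sum_i\mathbf h_i'$. Take an orthonormal basis $\mathbf a_1,\dots,\mathbf a_{t-1}$ of the vectors in $\mathbb R^t$ with zero sum. The $s$ vectors

$$\mathbf b_j=l^{-1/2}\sum_ia_{ji}\mathbf h_i,\qquad\mathbf b_j'=l^{-1/2}\sum_ia_{ji}\mathbf h_i'$$

are orthonormal and lie in $\mathcal V$. Identify $\mathcal V$ with $\mathbb C^D$ by a real isometry under which $\mathbf B=[\mathbf b_1,\mathbf b_1',\mathbf b_2,\dots]$ consists of the first $s$ standard basis vectors.

Let $\mathbf O$ be a Haar-distributed unitary matrix on $\mathbb C^D$. Define $\mathbf A=0$ on $\mathcal V^\perp$, and define it on $\mathcal V$ by

$$\lambda\mathbf I+\mathbf A=\frac\lambda{(1-\chi)^2}(\mathbf I-\chi\mathbf O)(\mathbf I-\chi\mathbf O)^*.$$

As a real $l\times l$ matrix, $\mathbf A$ is symmetric and satisfies $0\preceq\mathbf A\preceq(\sigma/2)\mathbf I$. Let $l\mathbf A$ be the kernel matrix of the $l$ inputs. Then $\mathbf K=\mathbf 1\mathbf 1^{\mathrm T}\otimes l\mathbf A$ has the three stated properties.

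Put $\boldsymbol\Gamma=\mathbf A(\lambda\mathbf I+\mathbf A)^{-1}$. Since $\mathbf A\sum_i\mathbf y_i=0$, we have $f_{\mathcal S}=0$, so training reveals nothing about $\mathbf O$. The predictions of $f_{\setminus i}$ are $-\boldsymbol\Gamma\mathbf y_i/(t-1)$. Therefore

$$t\text{-CV}=\frac1{t(t-1)l}\sum_i\mathbf h_i^{\mathrm T}\boldsymbol\Gamma\mathbf y_i=\frac1{3t(t-1)}\sum_j\mathbf b_j^{\mathrm T}\boldsymbol\Gamma(2\mathbf b_j+\mathbf b_j').$$

On $\mathcal V$, the Poisson kernel identity gives

$$\mathbf I-\boldsymbol\Gamma=\frac{1-\chi}{1+\chi}\big[(\mathbf I-\chi\mathbf O)^{-1}+(\mathbf I-\chi\mathbf O^*)^{-1}-\mathbf I\big].$$

Let $\mathbf M$ be block diagonal with $t-1$ blocks $\left(\begin{smallmatrix}4&1\\1&0\end{smallmatrix}\right)$, so that $|\det\mathbf M|=1$. Then, with a constant that does not depend on $\mathbf O$,

$$t\text{-CV}=\text{const}-\frac{1-\chi}{3t(t-1)(1+\chi)}\operatorname{Re}\operatorname{tr}\big(\mathbf M\mathbf B^*(\mathbf I-\chi\mathbf O)^{-1}\mathbf B\big).\tag{16}$$

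*Step 2: the information revealed.* Fix the internal randomness of the procedure. Each kernel product is determined by $\mathbf Ov$ and $\mathbf O^*v$ for one vector $v\in\mathbb C^D$, and we reveal both. Adding dummy queries if necessary, we obtain an alternating sequence of $N$ forward queries to $\mathbf O$ and $N$ backward queries to $\mathbf O^*$. After $k$ queries, the information has the form $\mathbf O\mathbf Q_k=\mathbf U_k$, where both matrices have $k$ orthonormal columns.

Write $\mathbf Q_k^\perp,\mathbf U_k^\perp$ for the orthogonal complements of their ranges, and $\mathbf P_k,\mathbf P_k'$ for the projections onto these complements. Put $\mathbf J_k=\mathbf U_k\mathbf Q_k^*$. By invariance of Haar measure and induction on $k$, the restriction of $\mathbf O$ to $\mathbf Q_k^\perp$ is conditionally a Haar isometry onto $\mathbf U_k^\perp$.

The next query adds a pair of unit vectors $q\in\mathbf Q_k^\perp$ and $u=\mathbf Oq\in\mathbf U_k^\perp$. In a forward query, $q$ is chosen and $u$ is uniform. In a backward query, $u$ is chosen and $q$ is uniform. In either case, multiplying the answer by an independent uniform phase $\zeta$ preserves its conditional law.

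Define

$$\mathbf Y_k=(\mathbf I-\chi\mathbf J_k)^{-1},\qquad\mathbf X_k=\mathbf P_k\mathbf Y_k\mathbf B,\qquad\mathbf X_k'=\mathbf P_k'\mathbf Y_k^*\mathbf B,$$

and write $\operatorname{vol}\mathbf X=\det(\mathbf X^*\mathbf X)^{1/2}$. Steps 3 and 4 will show that

$$\mathbb E\log\operatorname{vol}\mathbf X_{2N}\ge N\log(\chi\vartheta)-s/2.\tag{17}$$

Exchanging $\mathbf O$ and $\mathbf O^*$ gives the same bound for $\mathbf X_{2N}'$. All logarithms below are bounded above, so their expectations are defined.

*Step 3: an auxiliary contraction.* Let $\Theta_k:\mathbf U_k^\perp\to\mathbf Q_k^\perp$ be the restriction of $\mathbf P_k\mathbf Y_k$. Up to normalization, it is the characteristic function of the partial isometry $\mathbf J_k^*$ [23]. We need three of its properties.

(i) *$\Theta_k$ is a contraction.* If $b\in\mathbf U_k^\perp$ and $v=\mathbf Y_kb$, then $v=b+\chi\mathbf J_kv$ is an orthogonal sum. Hence

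$$\|\mathbf P_kv\|^2=\|b\|^2-(1-\chi^2)\|(\mathbf I-\mathbf P_k)v\|^2\le\|b\|^2.$$

(ii) *$\Theta_k$ is the identity on $\mathbf Q_k^\perp\cap\mathbf U_k^\perp$*, because $\mathbf J_k$ vanishes there.

(iii) *$\mathbb E\log|\det\Theta_k|\ge k\log\chi$.* Jacobi's identity for complementary minors gives

$$|\det\Theta_k|=\frac{|\det(\mathbf U_k^*\mathbf Q_k-\chi\mathbf I)|}{|\det(\mathbf I-\chi\mathbf J_k)|}.$$

Pass from $k$ to $k+1$ and multiply the answer by $\zeta$. The determinant in the numerator is affine in $\zeta$ or in $\bar\zeta$, and its constant term is $-\chi$ times its previous value. The determinant in the denominator is multiplied by $1-\chi\theta$, where $\theta=q^*\Theta_ku$ and $|\theta|\le1$. The phase average of $\log|1-\chi\theta|$ is zero. So (iii) follows from (14) and $\Theta_0=\mathbf I$.

*Step 4: one query.* Write $\Theta=\Theta_k$. The Sherman–Morrison formula gives

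$$\mathbf X_{k+1}=\mathbf P_{k+1}\Big(\mathbf X_k+\frac{\chi\,\Theta u\,q^*\mathbf X_k}{1-\chi\theta}\Big).$$

Let $\omega$ be the exterior product of the columns of $\mathbf X_k$, so that $\|\omega\|=\operatorname{vol}\mathbf X_k$. Decompose it as $\omega=\omega_0+q\wedge\omega_1$, where $\omega_0,\omega_1$ involve only directions orthogonal to $q$. The exterior product of the columns of $\mathbf X_{k+1}$ is then

$$\omega^+=\omega_0+\frac{\chi\,(\mathbf P_{k+1}\Theta u)\wedge\omega_1}{1-\chi\theta}.$$

*Backward query.* Replacing $q$ by $\zeta q$ fixes $\omega_0$ and $\mathbf P_{k+1}$, and multiplies $\omega_1$ and $\theta$ by $\bar\zeta$. By (14), the phase average of $\log\|\omega^+\|$ is at least $\log\|\omega_0\|$. Moreover, $\|\omega_0\|=\|\omega\|\operatorname{dist}(q,\operatorname{ran}\mathbf X_k)$. Apply (15) with $m=D-k$ and $p=m-s\ge4N$ to get

$$\mathbb E\log\|\omega^+\|\ge\mathbb E\log\|\omega\|-\frac s{8N}.\tag{18}$$

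*Forward query.* Let $\mathcal E$ be the span of $q$ and the columns of $\mathbf X_k$, and let $\Pi$ project onto $\mathcal E^\perp$. Both are determined before $u$ is drawn, and $\dim\mathcal E\le s+1$. Replacing $u$ by $\zeta u$ gives

$$(1-\chi\zeta\theta)\,\omega^+=\omega_0+\zeta(\Xi_1+\Xi_2),\qquad\Xi_2=\chi\,(\Pi\Theta u)\wedge\omega_1,$$

where $\omega_0$ and $\Xi_1$ lie in $\wedge^s\mathcal E$, and $\Xi_2$ is orthogonal to that space. For $|\zeta|=1$, the norm of the right side equals $\|\omega_0+\Xi_2+\zeta\Xi_1\|$. By (14) and (i), the phase average of $\log\|\omega^+\|$ is therefore at least

$$\tfrac12\log\big(\|\omega_0\|^2+\chi^2\|\Pi\Theta u\|^2\|\omega_1\|^2\big)\ge\log\|\omega\|+\log\chi+\log\|\Pi\Theta u\|.$$

We bound the last term in two ways, using (15) with $m=D-k$ and $k<2N$.

First take $p=D-k-s-1\ge4N$. By interlacing and (i), the product of the $p$ largest singular values of $\Pi\Theta$ is at least $|\det\Theta|$. With (iii), this gives

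$$\mathbb E\log\|\Pi\Theta u\|\ge\frac12\log\chi-\frac{s+1}{8N}.$$

Next take $p=D-2k-s-1\ge4N$. By (ii), $\Pi\Theta$ has at least $p$ singular values equal to one. Since $m-p\le4N$, this gives $\mathbb E\log\|\Pi\Theta u\|\ge-\frac12$.

Combining the two bounds,

$$\mathbb E\log\|\omega^+\|\ge\mathbb E\log\|\omega\|+\log(\chi\vartheta)-\frac{s+1}{8N}.\tag{19}$$

Since $\operatorname{vol}\mathbf X_0=1$, summing (18) and (19) over the queries proves (17).

*Step 5: the remaining uncertainty.* Condition on all answers and drop the index $2N$. The output is now fixed. Also $\mathbf O=\mathbf J+\mathbf W$, where $\mathbf W$ is a Haar isometry from $\mathbf Q^\perp$ onto $\mathbf U^\perp$, extended by zero. These spaces have dimension $m=D-2N\le9sr$.

The function

$$F(\zeta)=\operatorname{tr}\big(\mathbf M\mathbf B^*(\mathbf I-\chi\mathbf J-\chi\zeta\mathbf W)^{-1}\mathbf B\big)$$

is holomorphic near the closed disc. Its derivative at zero is $\chi\operatorname{tr}(\mathbf W\mathbf Z)$, where $\mathbf Z=\mathbf X\mathbf M\mathbf X'^*$. Extracting the first Fourier coefficient gives, for every real $a$,

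$$\mathbb E_\zeta|\operatorname{Re}F(\zeta)-a|\ge\tfrac12\chi\,|\operatorname{tr}(\mathbf W\mathbf Z)|.\tag{20}$$

In singular bases of $\mathbf Z$, the trace is $\sum_j\tau_jW_{jj}$, where the $\tau_j$ are the singular values of $\mathbf Z$. The rows of a Haar matrix can be given independent phases, and $\mathbb E|W_{11}|^2=1/m$ and $\mathbb E|W_{11}|^4\le2/m^2$. So the trace has second absolute moment $\|\mathbf Z\|_F^2/m$ and fourth absolute moment at most $4\|\mathbf Z\|_F^4/m^2$. Hölder's inequality and the inequality of means give

$$\mathbb E_{\mathbf W}|\operatorname{tr}(\mathbf W\mathbf Z)|\ge\frac{\|\mathbf Z\|_F}{2\sqrt m}\ge\frac12\sqrt{\frac sm}\,(\operatorname{vol}\mathbf X\operatorname{vol}\mathbf X')^{1/s}.$$

By (17) and Jensen's inequality, the expectation of the right side is at least $(\chi\vartheta)^r/(6e\sqrt r)$. Since $\zeta\mathbf W$ has the same law as $\mathbf W$, (16) and (20) give

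$$\mathbb E\,|t\text{-CV}-\widehat{\mathrm{CV}}|\ge\frac{\chi(1-\chi)}{72e\,t^2\sqrt r}(\chi\vartheta)^r.$$

This proves (5).

*Step 6: free access to $L^{-1}$ and the BIFs.* Keep the instance and use the loss $\varphi(y-u)$. Here $\varphi$ is even and continuously differentiable, $\varphi''=0$ within a small distance $\tau$ of $\pm\frac13$ and $\pm1$, and $\varphi''=2$ elsewhere.

Since $\varphi'$ is odd, $\varphi'(\mathbf y_i)=c\,\mathbf h_i+c'\mathbf h_i'$ for constants $c,c'$ independent of $i$. So $f_{\mathcal S}=0$ still holds. The loss is affine near all fitted values. Hence $L=2\lambda I$, the higher BIFs vanish, and the coefficients of $\mathrm{BIF}_1$ are determined by the labels. Free access to these objects, in coefficient form, reveals nothing about $\mathbf O$. Evaluating a function from its coefficients is a kernel product and is counted as such.

Finally, $|\varphi'(u)-2u|\le8\tau$. By strong convexity, the CVE differs from that of the square loss by at most $4\tau\max_j\mathbf K_{jj}/\lambda\le80\tau tr\sigma/\lambda$. Choose $\tau$ so that this is at most half the right side of (5). □

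## Appendix E: Proof of Corollary 2

*Proof.* The loss $\ell_h$ is $(1/h)$-smooth and 1-Lipschitz, and $0\le\ell_h-\ell\le h/2$. Add the strong convexity inequalities of the two objectives at their minimizers. This shows that the minimizers are within $\sqrt{h/(4\lambda)}$ of each other. So the two CVEs differ by at most $C\kappa_0\sqrt{h/(4\lambda)}$.

Put $\nu=r^{6/r}-1$, so that $\nu\ge1/r$ and $\nu=O(r^{-1}\log r)$. Choose

$$h=\frac{\kappa_0^2\nu^2}{\lambda(t-1)r}.$$

The smoothing error is then at most $C\kappa_0^2\nu/(2\lambda\sqrt{(t-1)r})$, which has the stated order.

In Theorem 1 we may take $G=1$ and $\xi=1/(2\nu^2)$. Then

$$\rho(\xi)^r\le(1+\nu)^{-r/2}=r^{-3},\qquad Q_0=\frac{\kappa_0^2}\lambda\sqrt{2+\frac{(t-1)r}{\nu^2}}\le\frac{\kappa_0^2}\lambda\sqrt{tr^3}.$$

So (3) contributes at most $C\kappa_0^2/(\lambda t^{1/2}r^{3/2})$. □
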